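# Exact Asymptotics for Separating the Components of a Fading-Memory Mixture of Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pillonetto, Quang and Chiuso modeled nonlinear predictors by a sum of Gaussian kernels on sliding windows. For finitely many windows, they proved that the hypothesis space is the direct sum of its components. We strengthen this uniqueness statement to an exact law for the accuracy with which the components can be recovered. The memory is infinite, a linear part is allowed, and the data are $N$ noisy samples of one trajectory, possibly in closed loop. With $m$ signals and windows of length $p$, the posterior covariance of the nonlinear components, multiplied by $(\log N)^{m/2}$, has an explicit limit. For overlapping windows, the limit is the covariance of differences of independent Gaussian fields defined on the overlaps. Each impulse response coefficient has posterior variance of exact order $(\log N)^{-1-mp/2}$. A Tikhonov estimator recovers all the components consistently and attains the exact minimax constant for the nonlinear ones.**

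***Index Terms*—Closed-loop identification, Gaussian processes, kernel-based methods, minimax estimation, nonlinear system identification, regularization.**

## I. Introduction

Kernel methods identify a dynamic system without fixing a parametric structure. When the kernel is a sum, the estimate splits into terms that the user would like to interpret separately. In [1], the terms are a linear system and Gaussian components acting on successive windows of the past. Theorem 4 of that paper shows that, for finitely many windows, the reproducing kernel Hilbert space (RKHS) on a set with nonempty interior is the direct sum of the component spaces. On this basis, it is argued there that the linear and nonlinear parts can be separated asymptotically. No rate is given.

The qualitative theory has since been extended. The Gaussian RKHS, described in [2], contains no nonzero polynomial [3]. Similar statements hold for kernels with a determinate spectral moment problem [4] and for analytic kernels vanishing at infinity [5]. Orthogonal decompositions in infinitely many variables are studied in [6]. Direct sums also characterize the identifiability of linear modules in [7], where convergence is proved on a finite frequency grid as the noise vanishes.

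Consistency and contraction results such as [8], [9] concern the sum of the components. That the individual terms of an additive model remain uncertain is illustrated in [10], where the kernel is modified to avoid the problem. The closest quantitative results concern scalar parameters of a single Gaussian field. Dette and Zhigljavsky [4], refining [11], obtain the rate at which a constant mean is learned from exact derivatives. Qaqish, Banerjee and Li [12] obtain sharp logarithmic rates for the variance and width from noisy data on a bounded domain.

With overlapping windows, two neighboring components can trade a whole function of their common variables. Moreover, the input locations are dependent, unbounded and generated by the unknown system. This paper determines the resulting uncertainty to first order, including its constants. To our knowledge, neither the limit nor its rate was previously known for this model.

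The proofs borrow several tools: the Hermite expansion of the Gaussian kernel [13, Sec. 4.3.1], the determinant and martingale estimates of Lai and Wei [14], conditioning on blocks of a trajectory as in [15], and the differencing that underlies ANOVA decompositions. The idea that an entire function can be stably extrapolated over a logarithmically growing region appears in [16].

Section II formulates the problem. Section III gives the limit covariance and recovers the theorem of [1] from it. Section IV treats the Tikhonov estimator, and Section V concludes. All proofs are in the Appendix.

### Notation

Fix $m,p\ge1$, and put $d=mp$ and $L=\log N$. An input location is a sequence $x=(x_1,x_2,\ldots)$ of *blocks* $x_i\in\mathbb R^m$ with $\|x\|_\infty=\sup_i|x_i|<\infty$. Its $\ell$-th window is $x_{(\ell)}=(x_\ell,\ldots,x_{\ell+p-1})\in\mathbb R^d$. For a window $z$, we write $z^+=(z_2,\ldots,z_p)$ and $z^-=(z_1,\ldots,z_{p-1})$.

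In any dimension, $G(z,z')=\exp(-|z-z'|^2/\sigma^2)$, and $\mathcal G$ is its RKHS. Positive constants $c,C$ do not depend on $N$ and may change from line to line. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

## II. Problem Statement

### A. The Kernel

We consider

$$R(x,x')=\sum_{\ell\ge1}\beta_\ell\,G(x_{(\ell)},x'_{(\ell)})+\sum_{\ell\ge1}x_\ell^TD_\ell x'_\ell, \tag{1}$$

where $\beta_\ell>0$, $D_\ell\succ0$ and $\beta_\ell+\|D_\ell\|\le Ce^{-c\ell}$. This includes the full kernel (20) of [1]. Let $\mathbb H$ be the Hilbert space of families $f=(f_\ell,h_\ell)_{\ell\ge1}$, with $f_\ell\in\mathcal G$ and $h_\ell\in\mathbb R^m$, such that

$$\|f\|^2=\sum_\ell\left(\beta_\ell^{-1}\|f_\ell\|_{\mathcal G}^2+h_\ell^TD_\ell^{-1}h_\ell\right)<\infty .$$

Each family defines a predictor

$$Sf(x)=\sum_\ell\left(f_\ell(x_{(\ell)})+h_\ell^Tx_\ell\right)=\langle f,\Phi(x)\rangle ,$$

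and $\langle\Phi(x),\Phi(x')\rangle=R(x,x')$. By [17], the RKHS of $R$ on a set $X$ is the orthogonal direct sum of the component spaces whenever $f\mapsto Sf|_X$ is injective.

### B. The Data

Let $w_t\in\mathbb R^m$ collect the signals used as regressors, and put $x^t=(w_{t-1},w_{t-2},\ldots)$.

*Assumption 1:* We have $w_t=0$ for $t\le0$ and

$$w_t=\sum_{k\ge1}M_kw_{t-k}+F(x^t)+\varepsilon_t,\qquad t\ge1. \tag{2}$$

The $\varepsilon_t$ are independent $\mathcal N(0,Q)$ vectors with $Q\succ0$. The linear part is stable: $\sum_k\|M_k\|<\infty$ and $\det(I-\sum_kM_k\zeta^k)\ne0$ for $|\zeta|\le1$. The map $F$ is measurable and $|F(x)|^2\le B_0(1+\|x\|_\infty)$.

The identification experiments of interest have the form

$$y_t=Sf^0(x^t)+e_t, \tag{3}$$

with independent $e_t\sim\mathcal N(0,\eta^2)$. Here $w_t$ is $(y_t,u_t)$, $y_t$ or $u_t$. The input $u_t$ is a fixed linear function of $x^t$, possibly zero, plus independent nondegenerate white Gaussian noise.

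If the linear part of the loop is stable, Assumption 1 holds for every bounded nonlinear part, hence for $f^0\in\mathbb H$. It also holds for almost every nonlinear part drawn from the Gaussian prior. Indeed, the supremum of a field with covariance $G$ over a unit cube has all moments, so $\mathbb E\sup_z|f_\ell(z)|(1+|z|)^{-1/2}\le C\sqrt{\beta_\ell}$.

For $\gamma>0$, $\Phi_t=\Phi(x^t)$ and a bounded linear functional $\Lambda$ on $\mathbb H$, define

$$P_N=\Big(I+\gamma^{-1}\sum_{t\le N}\Phi_t\otimes\Phi_t\Big)^{-1},$$

$$V_N(\Lambda)=\langle\Lambda,P_N\Lambda\rangle=\sup_{f\ne0}\frac{\Lambda(f)^2}{\|f\|^2+\gamma^{-1}\sum_{t\le N}Sf(x^t)^2}. \tag{4}$$

The log-likelihood of (3) is quadratic in the unknown system, even under feedback. Hence, for $\gamma=\eta^2$, $V_N(\Lambda)$ is the posterior variance of $\Lambda(f)$ in the Bayesian model of [1]. Our problem is to find its asymptotic behavior.

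## III. Limit Covariance of the Components

### A. The Limit Field

Let $\Sigma\in\mathbb R^{d\times d}$ be the covariance of $(w_{t-1},\ldots,w_{t-p})$ for the stationary solution of (2) with $F=0$. For $s>0$, set

$$\vartheta=\vartheta(s)=\operatorname{arsinh}\frac{\sigma}{\sqrt{8s}},\qquad \varphi(s)=\frac{\vartheta}{s\sinh2\vartheta}. \tag{5}$$

Let $\Omega=\varphi(\Sigma)$, obtained by applying $\varphi$ to the eigenvalues. Denote its first and last $m\times m$ diagonal blocks by $\Omega_{11}$ and $\Omega_{pp}$. Define

$$\kappa_j=\Gamma\!\left(1+\tfrac m2\right)\sigma^m\sqrt{\det\Omega_{jj}}\quad(j=1,p),\qquad
\lambda_\ell=\left(\frac1{\kappa_1\beta_\ell}+\frac1{\kappa_p\beta_{\ell+1}}\right)^{-1}. \tag{6}$$

For $p\ge2$, let $Z_1,Z_2,\ldots$ be independent centered Gaussian fields on $\mathbb R^{d-m}$ with covariances $\lambda_\ell G$. With $Z_0=0$, put

$$Y_\ell(z)=Z_\ell(z^+)-Z_{\ell-1}(z^-). \tag{7}$$

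For $p=1$, let the $Y_\ell$ be centered Gaussian variables, constant in $z$, with

$$\operatorname{cov}(Y_k,Y_\ell)=\kappa_1\Big(\beta_\ell\delta_{k\ell}-\beta_k\beta_\ell\big/\textstyle\sum_j\beta_j\Big). \tag{8}$$

A *component functional* is a finite linear combination of values of the $f_\ell$. We write it as $\Lambda(f)=\sum_\ell\int f_\ell\,d\nu_\ell$, and set $v(\Lambda)=\operatorname{Var}\Lambda(Y)$.

### B. Main Result

*Theorem 1:* Let Assumption 1 hold, and let $\gamma=\gamma_N$ be deterministic with $|\log\gamma|=o(\log N)$.

(i) For every component functional,

$$(\log N)^{m/2}\,V_N(\Lambda)\longrightarrow v(\Lambda)\quad\text{in probability}. \tag{9}$$

The same limit holds if the linear kernel is omitted from (1).

(ii) If $\Lambda(f)=\xi^Th_i$ with $\xi\ne0$, then w.h.p.

$$c\le(\log N)^{1+mp/2}\,V_N(\Lambda)\le C. \tag{10}$$

Both statements are uniform over the maps $F$ with a given $B_0$. ■

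By polarization, (9) gives all the posterior covariances of the nonlinear components. Formula (7) shows that, to first order, the error consists of functions passed from one window to the next through their overlap. The exponent in (9) does not depend on $p$. The limit does not depend on the true nonlinearity.

The sum of the components is learned much faster. For fixed $\gamma$, Lemma 1 in the Appendix gives $N^{-1}\sum_{t\le N}V_N(\Phi_t)=O_P(L^{d+2}/N)$.

*Example:* Take $w_t=(y_t,u_t)$ with a scalar white input of variance $s_u$, a true system without linear part, and $p\ge2$. With $\beta_0=0$,

$$\operatorname{Var}\big(f_\ell(z)\mid\text{data}\big)\sim\frac{\sigma^2\sqrt{\varphi(\eta^2)\varphi(s_u)}}{\log N}\left(\frac{\beta_{\ell-1}\beta_\ell}{\beta_{\ell-1}+\beta_\ell}+\frac{\beta_\ell\beta_{\ell+1}}{\beta_\ell+\beta_{\ell+1}}\right).$$

Asymptotically, halving this variance requires squaring the number of samples.

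### C. The Direct Sum

Retaining from Theorem 1 only that $V_N\to0$, we obtain the following.

*Corollary 1:* The map $f\mapsto Sf|_X$ is an isometry from $\mathbb H$ onto the RKHS of $R$ on $X$ whenever $X$ has nonempty interior for $\|\cdot\|_\infty$. Under Assumption 1, this also holds almost surely for the single trajectory $X=\{x^t:t\ge1\}$. ■

The decomposition in [1, Theorem 4] is the case of $m=1$, finitely many windows and no linear part.

## IV. Optimality of the Tikhonov Estimator

We now regard $f^0$ as deterministic and consider

$$\hat f=\arg\min_{f\in\mathbb H}\ \sum_{t\le N}\big(y_t-Sf(x^t)\big)^2+\gamma\|f\|^2,\qquad\gamma=L^{d+3}. \tag{11}$$

This is the estimator of [1] with a slowly decreasing kernel scale factor.

*Theorem 2:* Consider the experiment (3). Let $\bar f=(0,\bar h)\in\mathbb H$ be a linear system for which Assumption 1 holds.

(a) If $f^0\in\mathbb H$ has linear part $\bar h$, then $\|\hat f-f^0\|\to0$ in probability.

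(b) For $B>0$, let $\mathcal B$ consist of the $f^0$ with linear part $\bar h$ and $\|f^0-\bar f\|\le B$. Let $\Lambda$ be a component functional with $v(\Lambda)>0$, and put $r_N=B\sqrt{v(\Lambda)}\,L^{-m/4}$. For $0<\epsilon<1$,

$$\sup_{f^0\in\mathcal B}\mathbb P\big(|\Lambda(\hat f)-\Lambda(f^0)|>(1+\epsilon)r_N\big)\to0,$$

$$\liminf_{N\to\infty}\ \inf_{\hat\Lambda}\ \sup_{f^0\in\mathcal B}\mathbb P\big(|\hat\Lambda-\Lambda(f^0)|>(1-\epsilon)r_N\big)\ge\tfrac12 .$$

The infimum is over all estimators, including those that know $\bar h$.

(c) For sufficiently small $B>0$, $\hat h_i-h_i^0=O_P(L^{-(d+2)/4})$ uniformly on the ball $\|f^0-\bar f\|\le B$. At some point of this ball, any estimator of $h_i^0$ has error above $cL^{-(d+2)/4}$ with probability at least $1/2-o(1)$.

(d) Let $f^0$ have linear part $\bar h$ and finitely many nonzero components $f^0_\ell=\int G(\cdot,z)\psi_\ell(z)\,dz$, with $\psi_\ell$ bounded. Then $\hat h_i-\bar h_i=O_P(L^{-1/2})$. ■

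Part (d) covers the sinusoidal nonlinearities used in [1, Sec. VII-B], which lie outside the hypothesis space.

## V. Conclusion

The direct-sum property of the kernel in [1] has been sharpened to an exact asymptotic law, valid for infinite memory and closed-loop data. The components can be separated, but only at logarithmic rates, and no estimator improves on these rates.

For the impulse response, we have determined the exact order but not the constant. The width and window length are fixed throughout, and their estimation by marginal likelihood is not analyzed.

## Appendix

Translations are isometries of $\mathcal G$, and $|g(z)|\le\|g\|_{\mathcal G}$. For a finite signed measure $\nu$, put $\|\nu\|_*^2=\iint G\,d\nu\,d\nu$. Then $\|\nu\|_*$ is both the norm of $g\mapsto\int g\,d\nu$ and the $\mathcal G$-norm of $\int G(\cdot,z)\nu(dz)$. The product form of $G$ and Young's inequality give

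$$\|\nu\otimes\nu'\|_*=\|\nu\|_*\|\nu'\|_*,\qquad\|\psi\,dz\|_*^2\le(\pi\sigma^2)^{k/2}\|\psi\|^2_{L^2(\mathbb R^k)}. \tag{12}$$

Let $\mathcal E_a=\{z\in\mathbb R^d:z^T\Omega z\le aL\}$. Its central sections in the first and last block satisfy

$$\operatorname{vol}\{z_j\in\mathbb R^m:z_j^T\Omega_{jj}z_j\le aL\}=(\pi\sigma^2)^{m/2}(aL)^{m/2}/\kappa_j,\qquad j=1,p. \tag{13}$$

Call $f$ *admissible* if the denominator in (4) is at most one.

### Preliminary Lemmas

Put $W=\max_{t\le N}|w_t|$ and $A_t=I+\sum_{s\le t}\Phi_s\otimes\Phi_s$. By Wiener's lemma, $(I-\sum_kM_k\zeta^k)^{-1}=\sum_{k\ge0}\Psi_k\zeta^k$ with $\sum_k\|\Psi_k\|<\infty$. Let $\tilde w_t=\sum_{0\le k<t}\Psi_k\varepsilon_{t-k}$ be the linear response from rest.

*Lemma 1:*

(a) $\mathbb EW^k\le C_kL^{k/2}$ for $k\ge1$, and $\mathbb E|w_t|^2\le CL^{1/2}$ for $t\le N$.

(b) For fixed $\ell$ and $0<\epsilon<1$, w.h.p.

$$\sum_{t\le N}\exp\Big(\tfrac{1-\epsilon}2\,(x^t_{(\ell)})^T\Sigma^{-1}x^t_{(\ell)}\Big)\le N^{1+\epsilon/2}.$$

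(c) $\sum_{t\le N}\langle\Phi_t,A_t^{-1}\Phi_t\rangle\le C(L+W^2)^{d+2}$.

*Proof:* By (2), $|w_t-\tilde w_t|^2\le C(1+W)$. Hence $W\le2\max_{t\le N}|\tilde w_t|+C$, and Gaussian tail bounds give (a).

Each window $\tilde z$ of $\tilde w$ is centered Gaussian with covariance at most $\Sigma$. The corresponding exponent in (b) is at most $\frac{1-\epsilon/2}2\tilde z^T\Sigma^{-1}\tilde z+C_\epsilon(1+W)$. The exponential of the first term has bounded mean, and $W=O_P(\sqrt L)$. Markov's inequality gives (b).

The $t$-th term in (c) is $a/(1+a)\le\log(1+a)$, where $a=\langle\Phi_t,A_{t-1}^{-1}\Phi_t\rangle$. The sum is therefore at most $\log\det(I+\mathbf R)$, with $\mathbf R=[R(x^s,x^t)]_{s,t\le N}$. Take $n=\lceil C(L+W^2)\rceil$ with $C$ large. Retain in (1) the lags $\ell\le n$, and retain the terms $k\le n$ of

$$G(z,z')=e^{-(|z|^2+|z'|^2)/\sigma^2}\sum_k(2z^Tz'/\sigma^2)^k/k!.$$

The retained matrix is positive semidefinite, with rank at most $Cn^{d+1}$ and trace at most $CN(1+W^2)$. The remainder is positive semidefinite. By the Poisson tail bound, its trace is at most $CN[(1+W^2)e^{-cn}+e^{CW^2-n}]\le1$. Thus $\log\det(I+\mathbf R)\le Cn^{d+2}$. ∎

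Let $J=\lceil L^{1/4}\rceil$, and let $\Sigma_J$ be the covariance of $(\tilde w_J,\ldots,\tilde w_1)$. Then $\Sigma_J^{-1}=U^TU$, where

$$(Uz)_j=Q^{-1/2}\Big(z_j-\sum_{k\le J-j}M_kz_{j+k}\Big).$$

Summability of $M_k$ and $\Psi_k$ gives $cI\preceq\Sigma_J\preceq CI$. The submatrix of $\Sigma_J$ for any fixed window is at most $\Sigma$ and tends to $\Sigma$.

The next lemma replaces the trajectory by a Gaussian measure without loss in the exponent.

*Lemma 2:* Fix $0<\epsilon<1$, and let $\pi_\epsilon=\mathcal N(0,(1-\epsilon)\Sigma_J)$. W.h.p. there is a sequence $\bar x$ with $\|\bar x\|_\infty\le L$ such that

$$\int Sf(z+\tau,\bar x)^2\,\pi_\epsilon(dz)\le N^{-1+\epsilon} \tag{14}$$

for all admissible $f$ and all $\tau\in\mathbb R^{mJ}$ with $|\tau|\le2$. Here $(z,\bar x)$ denotes concatenation.

*Proof:* We have $A_t\preceq CJ(1+W^2)A_{t-J}$. By Lemma 1(a),(c), some deterministic $t\in(J,N]$ satisfies

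$$\mathbb E\langle\Phi_t,A_{t-J}^{-1}\Phi_t\rangle\le L^C/N.$$

Set $\bar x=x^{t-J}$, which determines $A_{t-J}$. Let $q$ be the conditional density of $(w_{t-1},\ldots,w_{t-J})$ given $\bar x$. For every admissible $f$ and every $x$, the Cauchy–Schwarz inequality gives

$$Sf(x)^2\le(1+\gamma)\langle\Phi(x),A_{t-J}^{-1}\Phi(x)\rangle .$$

The right side does not involve $f$. Integrating and applying Markov's inequality, we obtain w.h.p.

$$\int Sf(z,\bar x)^2q(z)\,dz\le N^{-1+\epsilon/2}\quad\text{for all admissible }f. \tag{15}$$

Multiplying the transition densities of (2) gives

$$q(z)=(2\pi)^{-mJ/2}|\det U|\,e^{-|Uz-a(z)|^2/2},$$

where $a(z)$ collects the terms due to $F$ and to $\bar x$. We have $|a(z)|^2\le C(T+J|z|)$, with

$$T=J^2+J\|\bar x\|_\infty+\sum_{j\le J}\Big|\sum_{k>J-j}M_kw_{t-j-k}\Big|^2 .$$

Lemma 1(a) gives $\mathbb ET\le CL^{3/4}$. So w.h.p. $T\le L^{7/8}$, and then $\|\bar x\|_\infty\le L$. Applying Young's inequality to the cross term, and then to $J|z-\tau|$, yields

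$$|Uz-a(z)|^2\le(1-\epsilon)^{-1}|U(z-\tau)|^2+C_\epsilon T .$$

Hence the density of $\mathcal N(\tau,(1-\epsilon)\Sigma_J)$ is at most $e^{C_\epsilon T}q=N^{o(1)}q$. Now (15) gives (14). ∎

For $\alpha>-1$, define

$$\chi_\alpha(s)=\frac1{2s}\left(\frac{\tanh((1+\alpha)\vartheta)}{\tanh\vartheta}-1\right).$$

Then $\chi_\alpha(s)\ge-1/(2s)$, and $\chi_\alpha/\alpha\to\varphi$ locally uniformly as $\alpha\to0$.

*Lemma 3:*

(a) In any dimension, for $\Xi\succ0$, $0<\alpha<1$ and $g\in\mathcal G$,

$$g(z)^2\le C\,\|g\|_{\mathcal G}^{2-2\alpha}\,\|g\|_{L^2(\mathcal N(0,\Xi))}^{2\alpha}\,e^{-z^T\chi_{-\alpha}(\Xi)z}.$$

(b) Let $g=\int G(\cdot,z')\zeta(dz')$, where $\zeta$ is a signed measure on $\mathbb R^d$ whose total variation on balls about the origin grows at most polynomially. For each $\delta>0$, there are $\epsilon\in(0,1)$ and deterministic $g_N\in\mathcal G$ such that

$$\|g_N\|_{\mathcal G}=\big\|\zeta|_{\mathcal E_{1+\delta}}\big\|_*+o(1),\qquad
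|g_N(z)-g(z)|^2\le CN^{-1-\epsilon}e^{(1-\epsilon)z^T\Sigma^{-1}z/2}.$$

*Proof:* We use the expansion $G(z,z')=\sum_j\mu_j\phi_j(z)\phi_j(z')$. Here the $\phi_j$ are orthonormal in $L^2(\mathcal N(0,\Xi))$, and the $\sqrt{\mu_j}\phi_j$ form an orthonormal basis of $\mathcal G$. In dimension one with variance $s$, it is given by [13, Sec. 4.3.1]:

$$\mu_j=(1-e^{-2\vartheta})e^{-2j\vartheta},\qquad
\phi_j(z)=(\coth\vartheta)^{1/4}e^{z^2/(4s)}\,\frac{e^{-y^2/2}H_j(y)}{\sqrt{2^jj!}},\qquad y=z\sqrt{\frac{\coth\vartheta}{2s}},$$

where $H_j$ is the Hermite polynomial. For $0<r<1$, Mehler's formula states that

$$\sum_{j\ge0}r^j\frac{e^{-y^2}H_j(y)^2}{2^jj!}=(1-r^2)^{-1/2}\exp\Big(-\frac{1-r}{1+r}y^2\Big).$$

Take $r=e^{-2(1+\alpha)\vartheta}$ and form products in the eigenbasis of $\Xi$. This gives

$$\sum_j\mu_j^{1+\alpha}\phi_j(z)^2=C_{\alpha,\Xi}\,e^{-z^T\chi_\alpha(\Xi)z},\qquad\alpha>-1. \tag{16}$$

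For $g=\sum_ja_j\phi_j$, we have $g(z)^2\le(\sum_ja_j^2\mu_j^{\alpha-1})(\sum_j\mu_j^{1-\alpha}\phi_j(z)^2)$. Hölder's inequality and (16) prove (a).

For (b), put $\Xi=\Sigma/(1-\epsilon)$ and $\mu_*=N^{-1-\delta/2}$. Choose $\alpha,\epsilon>0$ so small that

$$\chi_\alpha(\Xi)\succeq\alpha\,\frac{1+3\delta/4}{1+\delta}\,\Omega,\qquad(1-2\alpha)(1+\delta/2)\ge1+\epsilon .$$

Let $\Pi$ project onto the span of the $\phi_j$ with $\mu_j\ge\mu_*$, and write $G_{z'}=G(\cdot,z')$. By (16), used with $\alpha$ and with $\alpha-1$,

$$\|\Pi G_{z'}\|_{\mathcal G}^2\le C\mu_*^{-\alpha}e^{-z'^T\chi_\alpha(\Xi)z'},$$

$$|(G_{z'}-\Pi G_{z'})(z)|^2\le C\mu_*^{1-2\alpha}e^{-z'^T\chi_\alpha(\Xi)z'}e^{z^T\Xi^{-1}z/2}.$$

Define

$$g_N=\int_{\mathcal E_{1+\delta}}G_{z'}\,\zeta(dz')+\int_{\mathbb R^d\setminus\mathcal E_{1+\delta}}\Pi G_{z'}\,\zeta(dz').$$

By the first estimate, the second integral has norm at most $N^{-\alpha\delta/8+o(1)}$. Integrating the square root of the second estimate gives the bound on $g_N-g$. ∎

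A quantity is called *negligible* if w.h.p. it is $O(N^{-c})$, uniformly over admissible $f$ and over the points concerned. Write $z=(z_1,z_\circ,z_p)$, where $z_\circ$ is absent if $p=2$.

*Lemma 4:*

(a) There is $r>0$ with the following property. Suppose that $x,x'$ differ only in a block $i\le J-p+1$, and that their blocks $j$ with $|j-i|<p$ have norm at most $r\sqrt L$. Then $Sf(x)-Sf(x')$ is negligible, uniformly in $i$.

(b) Fix $\ell$ and $0<\delta<1$. If $p\ge2$, then

$$f_\ell(z_1,z_\circ,z_p)-f_\ell(z_1',z_\circ,z_p)-f_\ell(z_1,z_\circ,z_p')+f_\ell(z_1',z_\circ,z_p')$$

is negligible when the four points lie in $\mathcal E_{1-\delta}$. If $p=1$, then $f_\ell(z)+h_\ell^Tz-f_\ell(0)$ is negligible on $\mathcal E_{1-\delta}$.

*Proof:* Let $\Delta_{i,\tau}$ be the forward difference in block $i$, with step $|\tau|\le1$.

(a) The function $g=\Delta_{i,\tau}Sf$ depends only on the blocks $j$ with $|j-i|<p$, which we denote by $z$. In particular, it does not involve $\bar x$. The corresponding marginal of $\pi_{1/2}$ dominates a fixed multiple of $\mathcal N(0,cI)$. By Lemma 2, the squared $L^2$ norm of $g$ for the latter measure is at most $CN^{-1/2}$.

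The function $g$ is the sum of a constant of size at most $C$ and at most $p$ window functions of bounded $\mathcal G$-norm. Multiply it by $G(z,0)$. By the product rule for kernels [17], each term then has bounded norm in a Gaussian RKHS whose coordinate widths are $\sigma$ or $\sigma/\sqrt2$. Comparing spectral densities, these spaces embed continuously in the one with all widths $\sigma/\sqrt2$.

Lemma 3(a), with that width and $\alpha=1/2$, gives $g(z)^2\le CN^{-1/4}e^{C|z|^2}$. Choose $r$ small and sum $O(\sqrt L)$ differences along the segment from $x$ to $x'$.

(b) The operator $\Delta_{\ell,\tau}\Delta_{\ell+p-1,\tau'}$ annihilates the linear part and all windows except the $\ell$-th. Applied to $Sf$, it gives a function $g\in\mathcal G$ of that window, with bounded norm. For large $N$, the window marginal of $\pi_\epsilon$ dominates a fixed multiple of $\mathcal N(0,\Xi)$, where $\Xi=(1-2\epsilon)\Sigma$. Lemmas 2 and 3(a) give

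$$g(z)^2\le CN^{-\alpha(1-\epsilon)}e^{-z^T\chi_{-\alpha}(\Xi)z}.$$

For sufficiently small $\alpha$ and $\epsilon<\delta/2$, the last factor is at most $N^{\alpha(1-\delta/2)}$ on $\mathcal E_{1-\delta}$. Thus $g$ is negligible there.

For $p\ge2$, the expression in (b) is a sum of $O(L)$ such differences, based at points in the convex hull of the four corners. For $p=1$, put $H(z)=f_\ell(z)+h_\ell^Tz$, $n=\lceil|z|\rceil+1$ and $\tau=z/n$. Then

$$H(z)-H(0)=n\Delta_\tau H(0)+\sum_{j=0}^{n-2}(n-1-j)\Delta_\tau^2H(j\tau).$$

The first term is negligible by (a), and the sum by the bound on $g$. ∎

### Proof of Theorem 1: Upper Bounds

We bound $|\Lambda(f)|$ uniformly over admissible $f$. Fix $0<\delta<1/2$. For $j=1,p$, let $\theta_j$ be the uniform probability measure on $\{z_j:z_j^T\Omega_{jj}z_j\le(1-2\delta)L\}$. By (12) and (13),

$$\|\theta_j\|_*^2\le\kappa_j\big((1-2\delta)L\big)^{-m/2}. \tag{17}$$

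Decrease $r$ so that $|z_i|\le r\sqrt L$ for all $i$ implies $(z^T\Omega z)^{1/2}\le(\sqrt{1-\delta}-\sqrt{1-2\delta})\sqrt L$. Let $\psi$ be a smooth even probability density supported in the ball of radius $r/2$ in $\mathbb R^m$. Let $\theta_0$ have density $\psi_N(a)=L^{-m/2}\psi(a/\sqrt L)$. Then $\|\theta_0\|_*=O(L^{-m/4})$. A measure written as an argument of a function denotes averaging in that block.

*Linear part.* For $|\tau|=1$, average $\Delta_{i,\tau}Sf$ with respect to $\theta_0$ in each block on which it depends. The result is negligible by Lemma 4(a). It equals $h_i^T\tau$ plus at most $p$ window terms.

In each window term, transfer the difference to the density. Since $\|\psi_N(\cdot-\tau)-\psi_N\|_{L^2}\le CL^{-m/4-1/2}$, (12) gives

$$|h_i|\le CL^{-(d+2)/4}. \tag{18}$$

This is the upper bound in (10).

*Nonlinear part, $p\ge2$.* Write $\approx$ for equality up to $O(L^{-m/2})$ at fixed arguments. By (12), a component averaged in two or more blocks is $\approx0$. Averaging Lemma 4(b) gives

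$$f_\ell(z)\approx f_\ell(\theta,z^+)+f_\ell(z^-,\theta')$$

for each of the pairs $(\theta,\theta')=(\theta_0,\theta_0)$, $(\theta_1,\theta_0)$ and $(\theta_0,\theta_p)$. The choice of $r$ keeps all the points involved inside $\mathcal E_{1-\delta}$.

Define $f_\ell^+=f_\ell(\theta_1,\cdot)$ and $f_\ell^-=f_\ell(\cdot,\theta_p)$. Comparing the three relations yields

$$f_\ell^+\approx f_\ell(\theta_0,\cdot),\qquad f_\ell^-\approx f_\ell(\cdot,\theta_0),\qquad f_\ell(z)\approx f_\ell^+(z^+)+f_\ell^-(z^-). \tag{19}$$

Next, fix $b=(x_{\ell+1},\ldots,x_{\ell+p-1})$. Integrate $Sf$ against $\delta_{x_i}-\theta_0$ in each of these blocks, where $\delta_{x_i}$ is a point mass. Integrate against $\theta_0$ in blocks $\ell$ and $\ell+p$, and set the other blocks to zero. The result is negligible by Lemma 4(a).

Only terms involving every block of $b$ survive. These are the windows $\ell$ and $\ell+1$ and, if $p=2$, one linear term, which is $\approx0$ by (18). Expanding the product gives $f_\ell(\theta_0,b)+f_{\ell+1}(b,\theta_0)\approx0$. The same argument on blocks $1,\ldots,p-1$ involves only the first window. Hence

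$$f_\ell^++f_{\ell+1}^-\approx0,\qquad f_1^-\approx0. \tag{20}$$

Let $\nu_\ell^\pm$ be the image of $\nu_\ell$ under $z\mapsto z^\pm$. Put $\rho_\ell=\nu_\ell^+-\nu_{\ell+1}^-$ for $\ell\ge1$; terms with index zero are omitted below. By (7),

$$v(\Lambda)=\sum_\ell\lambda_\ell\|\rho_\ell\|_*^2 .$$

Set $s_\ell=\lambda_\ell/(\kappa_1\beta_\ell)$, so that $1-s_\ell=\lambda_\ell/(\kappa_p\beta_{\ell+1})$. From (19) and (20),

$$\Lambda(f)\approx\sum_\ell\int f_\ell^+\,d\rho_\ell\approx\sum_\ell\int f_\ell\,d\omega_\ell,\qquad
\omega_\ell=s_\ell\,\theta_1\otimes\rho_\ell-(1-s_{\ell-1})\,\rho_{\ell-1}\otimes\theta_p .$$

The square of the last sum is at most $\sum_\ell\beta_\ell\|\omega_\ell\|_*^2$.

Each cross term in $\|\omega_\ell\|_*^2$ is $O(L^{-m})$. Indeed, it contains two factors of the form $\int G(a,a')\theta_j(da')=O(L^{-m/2})$, one from the first block and one from the last. Using (17) and

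$$\kappa_1\beta_\ell s_\ell^2+\kappa_p\beta_{\ell+1}(1-s_\ell)^2=\lambda_\ell ,$$

we conclude that w.h.p. $L^{m/2}V_N(\Lambda)\le(1-2\delta)^{-m/2}v(\Lambda)+o(1)$. Let $\delta\to0$.

*Nonlinear part, $p=1$.* Put $a_\ell=\nu_\ell(\mathbb R^m)$ and $\bar a=\sum_\ell\beta_\ell a_\ell/\sum_\ell\beta_\ell$. Then $v(\Lambda)=\kappa_1\sum_\ell\beta_\ell(a_\ell-\bar a)^2$.

Since $\pi_{1/2}(|z|\le r\sqrt L)\to1$, (14) provides a point $z$ of this ball at which $Sf(z,\bar x)$ is negligible. By Lemma 4(a), so is $Sf(0,\bar x)$. The lags beyond $J$ contribute $O(Le^{-cJ})$. Therefore

$$\sum_{\ell\le J}f_\ell(0)=o(L^{-m/4}).$$

Averaging Lemma 4(a) with the even measure $\theta_0$ gives $|f_\ell(0)|\le C\sqrt{\beta_\ell}\,L^{-m/4}+O(N^{-c})$ for $\ell\le J$. For fixed $\ell$, Lemma 4(b) shows that $f_\ell(0)-f_\ell(\theta_1)$ is negligible. Together with (18), it also gives $\Lambda(f)=\sum_\ell a_\ell f_\ell(0)+o(L^{-m/4})$.

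Thus, for each sufficiently large fixed $n$,

$$\Lambda(f)=\sum_{\ell\le n}(a_\ell-\bar a)f_\ell(\theta_1)+\big(O(e^{-cn})+o(1)\big)L^{-m/4}.$$

Apply the Cauchy–Schwarz inequality and (17). Then let $N\to\infty$, $n\to\infty$ and $\delta\to0$, in this order.

### Proof of Theorem 1: Lower Bounds

We start from a family $f^*$, outside $\mathbb H$, with finitely many nonzero terms and $Sf^*\equiv0$. Its nonlinear components have the form $f_\ell^*=\int G(\cdot,z)\zeta_\ell(dz)$. Replacing them by the approximations of Lemma 3(b) gives a deterministic $f^N\in\mathbb H$. By Lemma 1(b),

$$\Lambda(f^N)\to\Lambda(f^*),\qquad\sum_{t\le N}Sf^N(x^t)^2\le N^{-c}\quad\text{w.h.p.} \tag{21}$$

By (4), it follows that w.h.p.

$$V_N(\Lambda)\ge\frac{\Lambda(f^N)^2}{\|f^N\|^2+1}. \tag{22}$$

*Linear part.* Take $h_i^*=\xi$ and $f_i^*(z)=-\xi^Tz_1$, with all other terms zero. Here $\zeta_i=(\pi\sigma^2)^{-d/2}f_i^*\,dz$. By (12), $\|f^N\|^2\le CL^{1+d/2}$. This proves the lower bound in (10).

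*Nonlinear part, $p\ge2$.* Take $h^*=0$ and

$$g_\ell=\lambda_\ell\int G(\cdot,b)\rho_\ell(db),\qquad f_\ell^*(z)=g_\ell(z^+)-g_{\ell-1}(z^-).$$

The sum $Sf^*$ telescopes to zero, and $\Lambda(f^*)=v(\Lambda)$. The representing measures are

$$\zeta_\ell=(\pi\sigma^2)^{-m/2}\big(\lambda_\ell\,dz_1\otimes\rho_\ell-\lambda_{\ell-1}\,\rho_{\ell-1}\otimes dz_p\big).$$

Each section of $\mathcal E_{1+\delta}$ through an atom of $\rho_\ell$ or $\rho_{\ell-1}$ differs from the corresponding central section by volume $o(L^{m/2})$. By (12), replacing it with the central section changes the norm by $o(L^{m/4})$. The cross term between the two parts of $\zeta_\ell$ is $O(1)$, since $G$ is integrable in the first block and in the last.

Hence (12), (13) and (6) give

$$\|f^N\|^2\le\big((1+\delta)L\big)^{m/2}\left[\sum_\ell\lambda_\ell^2\|\rho_\ell\|_*^2\Big(\frac1{\kappa_1\beta_\ell}+\frac1{\kappa_p\beta_{\ell+1}}\Big)+o(1)\right]=\big((1+\delta)L\big)^{m/2}\big(v(\Lambda)+o(1)\big).$$

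If $v(\Lambda)>0$, insert this in (22) and let $\delta\to0$. If $v(\Lambda)=0$, no lower bound is needed.

*Nonlinear part, $p=1$.* Let $\bar a_n$ be the $\beta$-weighted mean of $a_1,\ldots,a_n$. Take the constants $f_\ell^*=\beta_\ell(a_\ell-\bar a_n)$ for $\ell\le n$, which sum to zero, with $\zeta_\ell=(\pi\sigma^2)^{-m/2}f_\ell^*\,dz$. Put $v_n=\sum_{\ell\le n}\beta_\ell(a_\ell-\bar a_n)^2$. Then

$$\Lambda(f^*)=v_n,\qquad\|f^N\|^2\le\big((1+\delta)L\big)^{m/2}\big(v_n/\kappa_1+o(1)\big).$$

Since $\kappa_1v_n\to v(\Lambda)$, (22) gives the required bound.

The test families for (i) have no linear part, so (i) also holds when the linear kernel is omitted. All estimates depend on $F$ only through $B_0$. ∎

### Proof of Corollary 1

Take $\gamma=1$. If $Sf$ vanishes along the trajectory, then $\Lambda(f)^2\le V_N(\Lambda)\|f\|^2$ for all $N$. The sequence $V_N(\Lambda)$ is nonincreasing, so its convergence to zero in Theorem 1 is almost sure. Applying this to the coordinates of the $h_i$ and to the values of the $f_\ell$ at rational points gives $f=0$.

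Now suppose that $Sf$ vanishes on an open ball. Each $g\in\mathcal G$ extends to an entire function with $|g(z)|\le\|g\|_{\mathcal G}e^{2|\operatorname{Im}z|^2/\sigma^2}$ [2]. Since $\sum_\ell(\|f_\ell\|_{\mathcal G}+|h_\ell|)<\infty$, $Sf$ is entire along every line of bounded sequences. It therefore vanishes everywhere, in particular along a white-noise trajectory, and again $f=0$. ∎

### Proof of Theorem 2

Put $\xi_t=\sum_{s\le t}e_s\Phi_s$. Both $A_t$ and $\Phi_t$ are determined before time $t$, and $A_t\succeq A_{t-1}$. Hence

$$\mathbb E\langle\xi_t,A_t^{-1}\xi_t\rangle\le\mathbb E\langle\xi_{t-1},A_{t-1}^{-1}\xi_{t-1}\rangle+\eta^2\,\mathbb E\langle\Phi_t,A_t^{-1}\Phi_t\rangle .$$

Lemma 1 and $P_N\preceq\gamma A_N^{-1}$ give $\mathbb E\|\gamma^{-1}P_N^{1/2}\xi_N\|^2\le C/L$.

For any $f\in\mathbb H$, let $b_t=Sf^0(x^t)-Sf(x^t)$. The normal equations of (11) read

$$P_N^{-1}(\hat f-f)=-f+\gamma^{-1}\sum_{t\le N}(e_t+b_t)\Phi_t .$$

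Consequently,

$$\|P_N^{-1/2}(\hat f-f)\|\le\|P_N^{1/2}f\|+\Big(\gamma^{-1}\sum_{t\le N}b_t^2\Big)^{1/2}+o_P(1). \tag{23}$$

The left side dominates both $\|\hat f-f\|$ and $|\Lambda(\hat f-f)|/\sqrt{V_N(\Lambda)}$.

*Upper bounds.* The functionals in Theorem 1 span a dense subspace of $\mathbb H$, and $P_N\preceq I$. Thus $\|P_N^{1/2}f\|\to0$ in probability for every fixed $f$. Taking $f=f^0$ in (23) proves (a).

On $\mathcal B$, the constant $B_0$ can be fixed. Therefore $\|P_N^{1/2}f^0\|\le B+\|P_N^{1/2}\bar f\|=B+o_P(1)$ uniformly. With (9), this gives the upper bound in (b).

Lemma 1(a),(c) and the proof of (18) depend on the dynamics only through $Q$, $B_0$ and bounds on $\sum_k\|M_k\|$ and $\sum_k\|\Psi_k\|$. By a Neumann series, these bounds are uniform on a small ball around $\bar f$. This gives the upper bound in (c).

For (d), approximate the components of $f^0$ by Lemma 3(b), keeping the linear part. The resulting $f$ has $\|f\|=O(L^{d/4})$ by (12), and $\sum_tb_t^2=o_P(1)$ by Lemma 1(b). Combining (23) with (10) gives the rate $L^{d/4-(d+2)/4}=L^{-1/2}$.

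*Lower bounds.* We use Le Cam's two-point method. Take $f^N$ from the lower bounds in Theorem 1, and put $g=Bf^N/\|f^N\|$. The norms $\|f^N\|$ stay away from zero, because $\Lambda(f^N)$ has a nonzero limit. Under $\bar f$, the log-likelihood ratio of $\bar f\pm g$ to $\bar f$ is

$$\pm\eta^{-2}\sum_{t\le N}e_t\,Sg(x^t)-(2\eta^2)^{-1}\sum_{t\le N}Sg(x^t)^2 .$$

By (21), the second term and the predictable variation of the first tend to zero in probability. Stopping the martingale before its variation exceeds a small threshold shows that the first term also tends to zero. The likelihood ratios have mean one, so they converge to one in mean. The data laws under $\bar f+g$ and $\bar f-g$ therefore have total variation distance $o(1)$.

In (b), choose $\delta$ small, and $n$ large if $p=1$. The two systems then belong to $\mathcal B$, and their values of $\Lambda$ eventually differ by more than $2(1-\epsilon)r_N$. In (c), their coefficients $h_i$ differ by at least a constant times $L^{-(d+2)/4}$. No estimate can be within less than half the separation of both values. Hence one of the two error probabilities is at least $1/2-o(1)$. ∎
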